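\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Gb}{\mathbb{G}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\Mb}{\mathbb{M}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Vb}{\mathbb{V}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\vect}{\operatorname{vec}}

\title{\bf A Short Proof of the Oracle Property in Sparse Multivariate Stochastic Volatility Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Poignard and Asai estimate multivariate stochastic volatility models through a penalized vector autoregression, and state an oracle property when the number of parameters is $o(T^{1/3})$. We give a short proof for the SCAD and MCP penalties at the same rate and under a subset of their assumptions. Near the least squares estimator fitted on the true support, the penalized criterion increases along every ray leaving that estimator. This one fact yields existence, local uniqueness and support recovery, and removes the penalty from the distribution theory. We also prove the convergence of the quadratic variation of the score, which the original argument needs but does not verify. The normalizing matrix of the original statement requires a correction, as we show by an example.
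\end{abstract}

\section{Introduction}

Multivariate stochastic volatility (MSV) models describe the covariance of asset returns through latent log-volatilities. Harvey, Ruiz, and Shephard (1994) wrote the log squared returns as a linear state space model and applied the Kalman filter. For large portfolios, Poignard and Asai (2023), hereafter PA, replaced filtering by two regressions in the manner of Hannan and Rissanen (1982). The first regression is a long vector autoregression, penalized by the SCAD of Fan and Li (2001) or the MCP of Zhang (2010). The main theoretical result of PA, their Theorem 2, is the oracle property of this first step: the estimator finds the true support and is asymptotically normal on it.

Two routes to such results are available. PA follow Fan and Li (2001) and Fan and Peng (2004). They locate a local minimizer by bounding the criterion on a sphere, obtain its zeros from the signs of the partial derivatives, and expand the penalized first-order conditions, including bias and curvature terms of the penalty. Poignard and Asai (2024) keep this scheme for the adaptive LASSO in a factor MSV model.

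The second route, which is the closest to ours, starts from the oracle estimator, that is, least squares on the true support. Kim, Choi, and Oh (2008) showed that it is a local minimizer of the SCAD criterion with probability tending to one. Lv and Fan (2009, Theorem 1) gave a general test for local minimality, proved first on a coordinate subspace and then on the whole space; see also Fan, Xue, and Zou (2014) and, for cointegrated regressors, Chen et al.\ (2026). Local minimality does not show that a given consistent local minimizer equals the oracle estimator, so a further argument is needed. Kim and Kwon (2012), Zhang and Zhang (2012), and Loh and Wainwright (2017) proved uniqueness theorems, and Xiong, Dai, and Qian (2011) treated consistent fixed points of an algorithm. The primal-dual construction of Loh and Wainwright (2017) requires the curvature of the loss to dominate the concavity of the penalty, which PA do not assume.

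Our objective is a proof with fewer steps than either route. We borrow the comparison with the oracle estimator from the second route, and from Fan and Li (2001) the idea that the slope of the penalty at zero dominates a small gradient. We use this idea along the rays that leave the oracle estimator. The increment of the criterion is then a sum of monotone terms, so that local minimality and local uniqueness are read off one identity (Lemma \ref{lem:ray}). The sphere argument, the sign analysis, the dual certificate and the expansion of the penalty all disappear.

What remains is a martingale central limit theorem for the score. It requires a negligibility condition and the convergence of the quadratic variation. PA check only the former. The latter does not follow from the ergodic theorem, because the model changes with the sample size, and we derive it from their assumptions in Lemma \ref{lem:qv}. Apart from this added step, the proof takes about a page.

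Section \ref{sec:frame} sets out the model and the estimator. Section \ref{sec:asym} states the theorem and relates it to the statement of PA. Section \ref{sec:ex} gives the example on the normalization, and Section \ref{sec:concl} concludes. The Appendix contains the quoted results, the assumptions and the proofs.

\medskip
\noindent\textbf{\emph{Notations.}} The spectral and Frobenius norms are $\|\cdot\|_s$ and $\|\cdot\|_F$, and $\preceq$ is the positive semi-definite order. Subscripts $\Ac$ and $\Ac\Ac$ select subvectors and principal submatrices. The letter $C$ stands for finite constants that do not depend on $T$. Theorem and assumption numbers of PA are those of the arXiv version.

\section{Penalized OLS framework for MSV}\label{sec:frame}

\subsection{Framework}

The $p$ returns are $y_{it}=\exp(h_{it}/2)\varepsilon_{it}$, where $h_{t+1}=\mu+\Phi(h_t-\mu)+\eta_t$. The vectors $\varepsilon_t$ are i.i.d., centered, and have unit variances. The vectors $\eta_t$ are i.i.d.\ $\Nc(0,\Sigma_\eta)$. The model has no leverage effect: the two sequences are independent. The centered log squared returns $x_{it}=\log y_{it}^2-\Eb[\log y_{it}^2]$ therefore satisfy
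\begin{equation}\label{eq:ss}
x_t=\alpha_t+\zeta_t,\qquad \alpha_{t+1}=\Phi\alpha_t+\eta_t,
\end{equation}
where $\alpha_t=h_t-\mu$ is Gaussian, and $(\zeta_t)$ is i.i.d., centered and independent of $(\alpha_t)$. The dimension $p$, the lag order $m$ below and the law of the process may all depend on the sample size $T$. We usually omit this index.

\subsection{The first step estimator}

Let $Z_t=(x_{t-1}^\top,\ldots,x_{t-m}^\top)^\top$. For a $p\times pm$ matrix $\Psi$, write $\theta=\vect(\Psi)\in\Rb^d$, with $d=mp^2$. The loss and the penalized criterion are
\[
\Gb(\theta)=\frac1{2T}\sum_{t=1}^T\|x_t-\Psi Z_t\|_2^2,\qquad
F(\theta)=\Gb(\theta)+\sum_{j=1}^d\rho(|\theta_j|).
\]
Put $\tau=\lambda_T/T$, where $\lambda_T$ is the regularization parameter. The penalty is determined by $\rho(0)=0$ and
\[
\rho'(x)=\min\Big\{\tau,\frac{(a\tau-x)_+}{a-1}\Big\}\ \ (\text{SCAD},\ a>2),\qquad
\rho'(x)=\Big(\tau-\frac xb\Big)_+\ \ (\text{MCP},\ b>0).
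\]
With $(\kappa,\kappa')=(1,a)$ for the SCAD and $(\kappa,\kappa')=(b/2,b)$ for the MCP, we only use that
\begin{equation}\label{eq:pen}
\rho(x)-\tau x/2\ \text{ is non-decreasing on }[0,\kappa\tau],\qquad
\rho\ \text{ is constant on }[\kappa'\tau,\infty).
\end{equation}

The pseudo-true value $\theta_0=\vect(\Psi_0)$ minimizes $\Eb[\Gb(\theta)]$, so the residual $e_t=x_t-\Psi_0Z_t$ satisfies $\Eb[e_tZ_t^\top]=0$. Let $\Ac$ be the support of $\theta_0$ and $k$ its cardinality. Define
\[
s_t=Z_t\otimes e_t,\quad J_t=Z_tZ_t^\top\otimes I_p,\quad
\Mb=\Eb[s_ts_t^\top],\quad \Hb=\Eb[J_t],\quad
\Vb=(\Hb_{\Ac\Ac})^{-1}\Mb_{\Ac\Ac}(\Hb_{\Ac\Ac})^{-1}.
\]
Let $\bar s$ and $\widehat\Hb$ be the averages of $s_t$ and $J_t$ over $t=1,\ldots,T$. The loss is quadratic, with
\begin{equation}\label{eq:grad}
\nabla\Gb(\theta)=\widehat\Hb(\theta-\theta_0)-\bar s .
\end{equation}
When $\widehat\Hb$ is positive-definite, the \emph{oracle estimator} $\widetilde\theta$ is the minimizer of $\Gb$ subject to $\theta_{\Ac^c}=0$; otherwise we set $\widetilde\theta=0$. A \emph{consistent local estimator} is a random vector $\widehat\theta$ that is a local minimizer of $F$ with probability tending to one and satisfies $\|\widehat\theta-\theta_0\|_2=O_p(\sqrt{d/T})$. Its support is denoted by $\widehat\Ac$.

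\section{Asymptotic properties}\label{sec:asym}

Assumptions \ref{as:stat}--\ref{as:mds} are listed in Appendix \ref{app:proofs}, each with the condition of PA from which it is taken.

\begin{theorem}\label{th:main}
Suppose that $d^3=o(T)$ and that Assumptions \ref{as:stat}--\ref{as:mds} hold. Let the penalty be the SCAD or the MCP. Then a consistent local estimator exists, and every consistent local estimator $\widehat\theta$ satisfies
\[
\Pb\big(\widehat\theta=\widetilde\theta\ \text{ and }\ \widehat\Ac=\Ac\big)\longrightarrow1,
\qquad
\sqrt T\,Q_T\Vb^{-1/2}(\widehat\theta-\theta_0)_\Ac\overset{d}{\longrightarrow}\Nc_{\Rb^r}(0,\Cb),
\]
where $Q_T$ is the $r\times k$ matrix of Assumption \ref{as:mds}, with $Q_TQ_T^\top\to\Cb$.
\end{theorem}

\begin{remark}
The theorem compares with Theorem 2 of PA as follows.
\begin{itemize}
\item[(i)] The scaling condition is the same, and $p$, $m$ and $k$ may diverge. The estimator supplied by Theorem 1 of PA is a consistent local estimator, so it is covered. We do not use that theorem.
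\item[(ii)] We take $Q_T$ non-random. This is the setting of Fan and Peng (2004), and the proof of PA also treats $Q_T$ as a constant inside conditional expectations.
\item[(iii)] PA print the normalization as $\overline\Vb=(\Hb^{-1}\Mb\Hb^{-1})_{\Ac\Ac}$. The blocks must be taken before inverting, as in $\Vb$: Section \ref{sec:ex} shows that the printed version can fail. No valid case is lost by this correction. Indeed, $Q_T\overline\Vb^{-1/2}=R_T\Vb^{-1/2}$ with $R_T=Q_T\overline\Vb^{-1/2}\Vb^{1/2}$. By Assumption \ref{as:eig}, the eigenvalues of $R_TR_T^\top$ are eventually bounded away from zero and infinity. Apply Theorem \ref{th:main} to $R_T$ along the subsequences on which $R_TR_T^\top$ converges. It follows that, under the assumptions as printed in PA, their limit holds if and only if $R_TR_T^\top\to\Cb$.
\end{itemize}
\end{remark}

\section{An example}\label{sec:ex}

This section justifies Remark (iii) and plays no part in the proof. Start with $p=2$ and $m=1$, and set
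\[
\Sigma=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\quad
N=\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad
\Phi=\frac N2,\quad
\Sigma_\eta=\frac{\Sigma-\Phi\Sigma\Phi^\top}2 .
\]
The matrix $\Sigma_\eta$ is positive-definite. Take $\zeta_t\sim\Nc(0,\Sigma/2)$, which corresponds to $\varepsilon_{it}=\pm\exp(\zeta_{it}/2-1/8)$ with independent symmetric signs. Then $(x_t)$ is Gaussian, with $\Eb[x_tx_t^\top]=\Sigma$ and $\Eb[x_tx_{t-1}^\top]=N\Sigma/4$. All later autocovariances vanish because $N^2=0$. Hence $\Psi_0=N/4$, and $e_t$ is independent of the past, with covariance $\Sigma_e=\Sigma-\operatorname{diag}(1/16,0)$. The VARMA form $x_t=\Phi x_{t-1}+e_t-Ne_{t-1}/4$ is stable and invertible. Since $\Hb=\Sigma\otimes I_2$ and $\Mb=\Sigma\otimes\Sigma_e$,
\[
\Vb=\frac{(\Sigma_e)_{11}}{\Sigma_{22}}=\frac{15}{16},\qquad
\overline\Vb=(\Sigma^{-1})_{22}(\Sigma_e)_{11}=\frac54 .
\]

To make the dimensions diverge, stack $n\to\infty$ independent copies, with $n^6=o(T)$. Then $d=4n^2$, $k=n$, $\Vb=\frac{15}{16}I_n$ and $\overline\Vb=\frac54I_n$. Choose the SCAD with $\tau=T^{-1/4}$, and $Q_T=(1,0,\ldots,0)$.

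Assumptions 1--7 of PA hold: the process is Gaussian and $1$-dependent, its covariance matrices repeat fixed positive-definite blocks, and the nonzero coefficients equal $1/4$. For their Assumption 8, restated as Assumption \ref{as:mds} below, $X_t$ is a multiple of the martingale difference $x_{2,t-1}e_{1t}$, and its filtration involves only the first copy. With $W_t=1+x_{1,t-1}^2+x_{2,t-1}^2$, we thus have $\Lambda_t\le C\,\Eb[W_t|\Fc_{t-1}]$ and $S_t\le C\,\Eb[W_t^2|\Fc_{t-1}]$, so $\Eb[S_t\Lambda_t]$ is bounded. Theorem \ref{th:main} now gives
\[
\sqrt T\,Q_T\overline\Vb^{-1/2}(\widehat\theta-\theta_0)_\Ac\overset{d}{\longrightarrow}\Nc_{\Rb}(0,3/4),
\]
whereas the printed statement gives the variance $1$.

\section{Conclusion}\label{sec:concl}

We proved the oracle property of the first step MSV estimator by showing that the penalized criterion increases along rays from the oracle estimator. The distribution theory is then that of an unpenalized regression. We have not revisited the LASSO rate or the second step results of PA. We have also kept their martingale difference assumption. It is restrictive, since the innovations of the VARMA form are in general only uncorrelated, and removing it would call for a long-run variance in place of $\Mb$.

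\section*{References}
\begin{small}
\begin{description}
\item Boucheron, S., Lugosi, G., and Massart, P. (2013). {\sl Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press.
\item Chen, H., Liao, C., Mei, Z., and Shi, Z. (2026). Cointegrated Regressors: Where Folded Concave Penalties Go Beyond LASSO. arXiv:2610.14617.
\item Efron, B. and Stein, C. (1981). The Jackknife Estimate of Variance. {\it The Annals of Statistics}, {\bf 9}, 586--596.
\item Fan, J. and Li, R. (2001). Variable Selection via Nonconcave Penalized Likelihood and its Oracle Properties. {\it Journal of the American Statistical Association}, {\bf 96}, 1348--1360.
\item Fan, J. and Peng, H. (2004). Nonconcave Penalized Likelihood with a Diverging Number of Parameters. {\it The Annals of Statistics}, {\bf 32}, 928--961.
\item Fan, J., Xue, L., and Zou, H. (2014). Strong Oracle Optimality of Folded Concave Penalized Estimation. {\it The Annals of Statistics}, {\bf 42}, 819--849.
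\item Hannan, E.J. and Rissanen, J. (1982). Recursive Estimation of Mixed Autoregressive-Moving Average Order. {\it Biometrika}, {\bf 69}, 81--94.
\item Harvey, A.C., Ruiz, E., and Shephard, N. (1994). Multivariate Stochastic Variance Models. {\it Review of Economic Studies}, {\bf 61}, 247--264.
\item Kim, Y., Choi, H., and Oh, H.-S. (2008). Smoothly Clipped Absolute Deviation on High Dimensions. {\it Journal of the American Statistical Association}, {\bf 103}, 1665--1673.
\item Kim, Y. and Kwon, S. (2012). Global Optimality of Nonconvex Penalized Estimators. {\it Biometrika}, {\bf 99}, 315--325.
\item Loh, P.-L. and Wainwright, M.J. (2017). Support Recovery Without Incoherence: A Case for Nonconvex Regularization. {\it The Annals of Statistics}, {\bf 45}, 2455--2482.
\item Lv, J. and Fan, Y. (2009). A Unified Approach to Model Selection and Sparse Recovery Using Regularized Least Squares. {\it The Annals of Statistics}, {\bf 37}, 3498--3528.
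\item McLeish, D.L. (1974). Dependent Central Limit Theorems and Invariance Principles. {\it The Annals of Probability}, {\bf 2}, 620--628.
\item Poignard, B. and Asai, M. (2023). High-dimensional Sparse Multivariate Stochastic Volatility Models. {\it Journal of Time Series Analysis}, {\bf 44}, 4--22. arXiv:2201.08584.
\item Poignard, B. and Asai, M. (2024). Factor Multivariate Stochastic Volatility Models of High Dimension. arXiv:2406.19033.
\item Xiong, S., Dai, B., and Qian, P.Z.G. (2011). OEM for Least Squares Problems. arXiv:1108.0185.
\item Zhang, C.-H. (2010). Nearly Unbiased Variable Selection under Minimax Concave Penalty. {\it The Annals of Statistics}, {\bf 38}, 894--942.
\item Zhang, C.-H. and Zhang, T. (2012). A General Theory of Concave Regularization for High-dimensional Sparse Estimation Problems. {\it Statistical Science}, {\bf 27}, 576--593.
\end{description}
\end{small}

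\appendix

\section{Intermediary results}

We quote one limit theorem and two variance inequalities.

\begin{theorem}[McLeish, 1974, special case of Theorem 2.3]\label{th:mcl}
Let $(D_{T,t})_{1\le t\le T}$ be a real martingale difference array. If $\Eb[\max_tD_{T,t}^2]\to0$ and $\sum_tD_{T,t}^2\to\sigma^2$ in probability, for a constant $\sigma^2>0$, then $\sum_tD_{T,t}\overset{d}{\longrightarrow}\Nc_{\Rb}(0,\sigma^2)$.
\end{theorem}

If $Y$ is a square integrable function of two independent random vectors $U$ and $U'$, the inequality of Efron and Stein (1981) reads
\begin{equation}\label{eq:es}
\Var(Y)\le\Eb[\Var(Y|U)]+\Eb[\Var(Y|U')].
\end{equation}
If $U\sim\Nc(0,\Omega)$ and $f$ is bounded and continuously differentiable, the Gaussian Poincar\'e inequality reads
\begin{equation}\label{eq:poin}
\Var(f(U))\le\|\Omega\|_s\,\Eb\|\nabla f(U)\|_2^2 .
\end{equation}
See Boucheron, Lugosi, and Massart (2013, Theorems 3.1 and 3.20); the latter theorem is applied to $f(\Omega^{1/2}\cdot)$.

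\section{Proofs}\label{app:proofs}

We begin with the assumptions. The constants and the functions $\psi,\chi$ do not depend on $T$.

\begin{assumption}[from Assumption 2 of PA]\label{as:stat}
For each $T$, the eigenvalues of $\Phi$ lie in the open unit disk, and $(\alpha_t)$ is the stationary solution in \eqref{eq:ss}.
\end{assumption}

\begin{assumption}[from Assumption 3 of PA]\label{as:eig}
The eigenvalues of $\Hb$ and $\Mb$ lie in an interval $[c_1,c_2]\subset(0,\infty)$.
\end{assumption}

\begin{assumption}[Assumptions 5 and 6 of PA]\label{as:cov}
For all indices and dates,
\[
\Eb[s_{j,t}s_{j,t'}]\le\psi(|t-t'|),\qquad |\Cov(J_{ij,t},J_{i'j',t'})|\le\chi(|t-t'|).
\]
Moreover, $\sum_{t,t'=1}^n\psi(|t-t'|)\le Cn$ and $\sum_{t,t'=1}^n\chi(|t-t'|)\le Cn$ for all $n$.
\end{assumption}

\begin{assumption}[$\lambda_T=o(T)$ and parts of Assumption 7-(iv),(v) of PA]\label{as:pen}
We have $\tau\to0$, $\sqrt{d/T}=o(\tau)$, and $\min_{j\in\Ac}|\theta_{0,j}|\ge a_1>0$.
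\end{assumption}

\begin{assumption}[Assumption 8 of PA, with the normalization $\Vb$]\label{as:mds}
The $r\times k$ matrices $Q_T$ are non-random, and $Q_TQ_T^\top$ converges to a positive-definite matrix $\Cb$. The vectors $X_t=Q_T\Vb^{-1/2}(\Hb_{\Ac\Ac})^{-1}(s_t)_\Ac$ are martingale differences for $\Fc_t=\sigma(X_u,u\le t)$. Finally, $\Eb[S_t\Lambda_t]\le C$, where
\[
S_t=\max_{i,j}\Eb[s_{i,t}^2s_{j,t}^2|\Fc_{t-1}],\qquad
\Lambda_t=\big\|\Eb[s_ts_t^\top|\Fc_{t-1}]\big\|_s .
\]
\end{assumption}

The first lemma is deterministic and is the only place where the shape of the penalty matters.

\begin{lemma}\label{lem:ray}
Let $g=\nabla\Gb(\widetilde\theta)$, and suppose that
\begin{equation}\label{eq:event}
\widehat\Hb\text{ is positive-definite},\qquad \|g\|_\infty\le\tau/2,\qquad
\min_{j\in\Ac}|\widetilde\theta_j|\ge(\kappa+\kappa')\tau .
\end{equation}
Then $\widetilde\theta$ is a local minimizer of $F$, and it is the only one in the cube $\|\theta-\widetilde\theta\|_\infty\le\kappa\tau$.
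\end{lemma}

\begin{proof}
Let $0<\|u\|_\infty\le\kappa\tau$ and $z\in[0,1]$. For $j\in\Ac$ we have $g_j=0$, and $\rho(|\widetilde\theta_j+zu_j|)$ is constant in $z$ by \eqref{eq:pen}. Therefore
\[
F(\widetilde\theta+zu)-F(\widetilde\theta)=\frac{z^2}2u^\top\widehat\Hb u+\sum_{j\notin\Ac}\big\{\rho(z|u_j|)+zg_ju_j\big\}.
\]
The first term is strictly increasing in $z$. Each summand is non-decreasing, by \eqref{eq:pen} and $|g_j|\le\tau/2$. Thus $\widetilde\theta$ minimizes $F$ on the cube, and from any other point of the cube $F$ strictly decreases in the direction of $\widetilde\theta$.
\end{proof}

The second lemma supplies the two conditions of Theorem \ref{th:mcl}.

\begin{lemma}\label{lem:qv}
Under the conditions of Theorem \ref{th:main}, let $\beta\in\Rb^d$ be non-random, with $\beta_{\Ac^c}=0$ and $\|\beta\|_2\le C$. Then $\xi_t=\beta^\top s_t$ satisfies
\[
\Eb|\xi_t|^3\le Cp,\qquad \Eb\Big|\frac1T\sum_{t=1}^T\xi_t^2-\Eb[\xi_1^2]\Big|\longrightarrow0 .
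\]
\end{lemma}

\begin{proof}
\emph{Moments.} By Assumption \ref{as:eig}, the eigenvalues of $\Eb[Z_tZ_t^\top]$ lie in $[c_1,c_2]$. By stationarity, $\Eb[x_tx_t^\top]$ is a diagonal block of this matrix. Since $\Eb[e_tZ_t^\top]=0$,
\begin{equation}\label{eq:pyth}
c_1\Psi_0\Psi_0^\top+\Eb[e_te_t^\top]\preceq\Eb[x_tx_t^\top]\preceq c_2I_p .
\end{equation}
Taking traces gives $c_1a_1^2k\le c_2p$, so $k\le Cp$. Next, $\Eb[\xi_t^2|\Fc_{t-1}]\le C\Lambda_t$, and Minkowski's inequality gives $\Eb[\xi_t^4|\Fc_{t-1}]\le\|\beta\|_1^4S_t\le Ck^2S_t$. By the conditional Cauchy--Schwarz inequality,
\[
\Eb|\xi_t|^3\le Ck\,\Eb[(S_t\Lambda_t)^{1/2}]\le Cp .
\]

\emph{The latent process.} Let $\boldsymbol x,\boldsymbol\alpha,\boldsymbol\zeta$ stack $x_t,\alpha_t,\zeta_t$ over $1-m\le t\le T$, and let $\Omega=\Var(\boldsymbol\alpha)$. For $t\ne t'$, conditioning on the Gaussian vector $\boldsymbol\alpha$ gives
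\[
\Cov(x_{it}^2,x_{jt'}^2)=\Cov(\alpha_{it}^2,\alpha_{jt'}^2)=2\Cov(\alpha_{it},\alpha_{jt'})^2 .
\]
The left side is at most $\chi(|t-t'|)$, because $x_{it}^2$ is an entry of $J_{t+1}$. For $t=t'$, \eqref{eq:pyth} gives $|\Cov(\alpha_{it},\alpha_{jt})|\le c_2$. Summing the squared entries of $\Omega$, and using $m=o(T)$, we obtain
\begin{equation}\label{eq:omega}
\|\Omega\|_s\le\|\Omega\|_F\le Cp\sqrt T .
\end{equation}

\emph{Truncation.} Put $K=(\sqrt T/m)^{1/3}$ and $\phi(x)=K^2x^2/(K^2+x^2)$. Then
\[
0\le x^2-\phi(x)\le|x|^3/K,\qquad \phi(x)^2\le K^2x^2,\qquad |\phi'(x)|\le K .
\]
Let $Y=T^{-1}\sum_{t=1}^T\phi(\xi_t)$, a smooth bounded function of $\boldsymbol x=\boldsymbol\alpha+\boldsymbol\zeta$. Each $\xi_t$ depends only on $x_{t-m},\ldots,x_t$. Given $\boldsymbol\alpha$, the terms of $Y$ are thus $m$-dependent. As $\Eb[\xi_t^2]=\beta^\top\Mb\beta\le C$,
\[
\Eb[\Var(Y|\boldsymbol\alpha)]\le(2m+1)T^{-1}\Eb[\phi(\xi_1)^2]\le CmK^2/T .
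\]
Write $\beta=\vect(B)$, with $B$ of size $p\times pm$, so that $\xi_t=e_t^\top BZ_t$. The gradients of $\xi_t$ in $x_t$ and in $Z_t$ are $BZ_t$ and $B^\top e_t-\Psi_0^\top BZ_t$. Hence $\Eb\|\nabla\xi_t\|_2^2\le C\|B\|_F^2\le C$, by Assumption \ref{as:eig} and \eqref{eq:pyth}. Each coordinate of $\boldsymbol x$ enters at most $m+1$ terms of $Y$, so
\[
\Eb\|\nabla Y\|_2^2\le(m+1)K^2T^{-2}\sum_{t=1}^T\Eb\|\nabla\xi_t\|_2^2\le CmK^2/T .
\]
Apply \eqref{eq:poin} conditionally on $\boldsymbol\zeta$, and then use \eqref{eq:es} and \eqref{eq:omega}:
\[
\Var(Y)\le C(1+\|\Omega\|_s)\,mK^2/T\le CpmK^2/\sqrt T=Cp/K .
\]
Consequently,
\[
\Eb\Big|\frac1T\sum_{t=1}^T\xi_t^2-\Eb[\xi_1^2]\Big|\le\Var(Y)^{1/2}+\frac{2\,\Eb|\xi_1|^3}K\le C\Big(\sqrt{\frac pK}+\frac pK\Big).
\]
This tends to zero because $(p/K)^6=m^2p^6/T\le d^3/T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $\Delta=\widehat\Hb-\Hb$ and $\delta=\widetilde\theta-\theta_0$. Summing the bounds of Assumption \ref{as:cov} over the coordinates gives
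\[
\Eb\|\bar s\|_2^2\le Cd/T,\qquad \Eb\|\Delta\|_F^2\le Cd^2/T .
\]
With probability tending to one, the eigenvalues of $\widehat\Hb$ therefore lie in $[c_1/2,2c_2]$. On that event, \eqref{eq:grad} yields
\begin{equation}\label{eq:normal}
\widehat\Hb_{\Ac\Ac}\delta_\Ac=\bar s_\Ac,\qquad \delta_{\Ac^c}=0,\qquad g=\widehat\Hb\delta-\bar s .
\end{equation}
Hence $\|\delta\|_2$ and $\|g\|_2$ are $O_p(\sqrt{d/T})=o_p(\tau)$. By Assumption \ref{as:pen}, \eqref{eq:event} holds with probability tending to one. Lemma \ref{lem:ray} then shows that $\widetilde\theta$ is a consistent local estimator, and by \eqref{eq:event} its support is $\Ac$. Any consistent local estimator satisfies $\|\widehat\theta-\widetilde\theta\|_\infty=o_p(\tau)$, so by the same lemma it equals $\widetilde\theta$ with probability tending to one. This proves existence and the first limit.

It remains to find the limit law of $\widetilde\theta$. By \eqref{eq:normal}, $\Hb_{\Ac\Ac}\delta_\Ac=\bar s_\Ac-\Delta_{\Ac\Ac}\delta_\Ac$, and
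\[
\sqrt T\,\|\Delta_{\Ac\Ac}\delta_\Ac\|_2\le\sqrt T\,\|\Delta\|_F\|\delta\|_2=O_p(\sqrt{d^3/T})=o_p(1).
\]
Fix $v\in\Rb^r\setminus\{0\}$, and set $\beta_\Ac=(\Hb_{\Ac\Ac})^{-1}\Vb^{-1/2}Q_T^\top v$ and $\beta_{\Ac^c}=0$. Assumptions \ref{as:eig} and \ref{as:mds} give $\|\beta\|_2\le C$. With $\xi_t=\beta^\top s_t=v^\top X_t$, we obtain
\[
\sqrt T\,v^\top Q_T\Vb^{-1/2}\delta_\Ac=\frac1{\sqrt T}\sum_{t=1}^T\xi_t+o_p(1).
\]
The $\xi_t$ are martingale differences, and $\Eb[\xi_1^2]=v^\top Q_TQ_T^\top v\to v^\top\Cb v>0$. By Lemma \ref{lem:qv}, $T^{-1}\sum_t\xi_t^2\to v^\top\Cb v$ in probability, and
\[
T^{-1}\Eb\big[\max_{t\le T}\xi_t^2\big]\le T^{-1}\big(T\,\Eb|\xi_1|^3\big)^{2/3}\le C(p^2/T)^{1/3}\longrightarrow0 .
\]
Theorem \ref{th:mcl} with $D_{T,t}=\xi_t/\sqrt T$ and the Cram\'er--Wold device complete the proof.
\end{proof}

\end{document}
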